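# Short Proofs of the Correspondence and Convolution Theorems for the Halfspace Depth Notion of "More Scattered"

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zuo and Serfling compare the scatter of two distributions through the volumes of their halfspace depth regions. They showed that this ordering agrees with that of Bickel and Lehmann for symmetric univariate distributions, follows from that of Eaton under central symmetry, and follows from that of Oja when the transformation is affine. Their final theorem asserts that it is preserved under convolution of spherically symmetric distributions, provided that two specified summands have unimodal densities. We give short, self-contained proofs of these results, based on a comparison of one-dimensional tails. The argument also shows that the unimodality assumption in the spherical convolution theorem can be omitted exactly when the dimension is at least three.

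*AMS Subject Classification:* Primary 62H05; Secondary 60E15.

*Key words and phrases:* Halfspace depth; more scattered; peakedness; spherical symmetry; convolution.

## 1 Introduction

A depth function attaches to each distribution a nested family of central regions, whose volumes describe how widely the distribution is spread. Zuo and Serfling (ZS) (2000) developed this idea into an ordering called "more scattered". Their central result is that, for halfspace depth and under suitable conditions, it extends earlier orderings of Bickel and Lehmann (BL), Eaton, and Oja. This is the content of their Theorems 3.1–3.3. Their most demanding result is the concluding Theorem 4.7 on convolutions, whose univariate case is their Theorem 4.5. Since ZS designate no single statement as the main theorem, we prove both results, each under its original assumptions. (Numbering and comments refer to the June 1999 version of their paper.)

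The simplification comes from one observation. For symmetric distributions, a comparison of the tails of linear projections implies the comparison of volumes, and for spherically symmetric distributions the two are equivalent. This is shown in Section 2. The correspondences for symmetric distributions follow at once in Section 3, where the affine case is also treated. In Section 4 the convolution theorem is reduced to one univariate integral with a nonnegative integrand. The argument of ZS, the only earlier one known to us for $d>1$, uses the inequality of Anderson (1955), a reduction to an orthant, mixed partial derivatives of distribution functions, and integration by parts. We need none of these, and we assume no result of ZS.

The ingredients are classical. The tail comparison is the peakedness ordering of Birnbaum (1948) applied in each direction; see Dharmadhikari and Joag-Dev (1988) for such "linear" notions of peakedness and unimodality. Our Lemma 4.1 is a form of Birnbaum's convolution lemma, proved here in full. Exchanging one summand at a time is also his method, as well as that of BL (1976) and ZS. The formula for the depth of a spherical distribution is well known; see Massé and Theodorescu (1994) and Nagy, Schütt, and Werner (2019). Convolution theorems for the stronger ordering defined by all symmetric convex sets are due to Sherman (1955) and Kanter (1977).

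We end this section with notation. For a random vector $X$ in $\mathbf R^d$, the *halfspace depth* of Tukey (1975) is the infimum of the probabilities of the closed halfspaces containing a given point $x$. It suffices to use halfspaces with $x$ on the boundary, so

$$HD(x,X)=\inf_{\|u\|=1}P(u'X\ge u'x). \tag{1}$$

Put $D^\alpha(X)=\{x: HD(x,X)\ge\alpha\}$, and let $\Delta$ denote Lebesgue measure.

**Definition 1.1** (ZS) We call $Y$ *more scattered* than $X$, and write $Y\overset{sc}{\ge}X$, if $\Delta(D^\alpha(Y))\ge\Delta(D^\alpha(X))$ for all $\alpha>0$.

A vector $X$ is *symmetric about* $\mu$ if $X-\mu\overset{d}{=}\mu-X$, and simply *symmetric* if this holds with $\mu=0$. It is *spherical* if $OX\overset{d}{=}X$ for every orthogonal matrix $O$. For $d=1$, "symmetric" and "spherical" mean the same.

## 2 A tail criterion for "more scattered"

**Definition 2.1** For symmetric $X$ and $Y$ in $\mathbf R^d$, write $Y\succeq X$ if

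$$P(u'Y\ge r)\ge P(u'X\ge r)\quad\text{for all unit vectors } u \text{ and all } r>0.$$

Doubling both sides gives the equivalent form

$$P(|u'Y|\ge r)\ge P(|u'X|\ge r). \tag{2}$$

**Lemma 2.1** *Let $X$ and $Y$ be symmetric. Then $Y\succeq X$ implies $Y\overset{sc}{\ge}X$. If both are spherical, the converse also holds.*

PROOF. Let $x\ne0$. By symmetry, the probability in (1) is at most $1/2$ when $u'x>0$ and at least $1/2$ otherwise. The infimum may therefore be taken over the directions with $u'x>0$. Thus $Y\succeq X$ gives $HD(x,Y)\ge HD(x,X)$ for all $x\neq 0$. Hence $D^\alpha(Y)\supset D^\alpha(X)\setminus\{0\}$, and $Y\overset{sc}{\ge}X$.

For spherical $X$, the function $T_X(r)=P(u'X\ge r)$ does not depend on the unit vector $u$. It is nonincreasing, so (1) becomes $HD(x,X)=T_X(\|x\|)$, and likewise for $Y$. Suppose that $Y\succeq X$ fails, say $T_Y(r)<\alpha=T_X(r)$ with $r>0$. By left continuity, $T_Y(s)<\alpha$ for some $s\in(0,r)$. Then $D^\alpha(X)$ contains the ball of radius $r$ about the origin, while $D^\alpha(Y)$ lies in the ball of radius $s$. So $Y\overset{sc}{\ge}X$ fails. □

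## 3 Correspondences with earlier orderings

The earlier senses in which $Y$ may be more scattered than $X$ are as follows, with the labels of ZS. In D1 and D3, the points $\mu$ and $\nu$ are the centers of $X$ and $Y$.

**D1** (BL (1976), $d=1$): $|Y-\nu|$ is stochastically at least as large as $|X-\mu|$.

**D2** (BL (1979), $d=1$): $F_Y^{-1}(q)-F_Y^{-1}(p)\ge F_X^{-1}(q)-F_X^{-1}(p)$ for $0<p<q<1$, where $F^{-1}(p)=\inf\{x:F(x)\ge p\}$.

**D3** (Eaton (1982)): $P(Y-\nu\in C)\le P(X-\mu\in C)$ for every convex Borel set $C=-C$.

**D4** (Oja (1983)): $X\overset{d}{=}\phi(Y)$, where for all $y_0,\dots,y_d$ the simplex with vertices $\phi(y_i)$ has volume at most that of the simplex with vertices $y_i$.

Parts (a), (b), and (c) below contain Theorems 3.1, 3.2, and 3.3 of ZS, respectively.

**Theorem 3.1** *In (a) and (b), let $X$ and $Y$ be symmetric about $\mu$ and $\nu$. In (c), let them be arbitrary.*

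*(a) For $d=1$, the conditions D1, D3, and $Y\overset{sc}{\ge}X$ are equivalent.*

*(b) For every $d$, D3 implies $Y\overset{sc}{\ge}X$.*

*(c) For every $d$, D4 with $\phi$ affine implies $Y\overset{sc}{\ge}X$.*

PROOF. An invertible affine map $\phi$ permutes the closed halfspaces, so

$$D^\alpha(\phi(Y))=\phi(D^\alpha(Y)). \tag{3}$$

In particular, we may take $\mu=\nu=0$ in (a) and (b).

For the slab $C=\{x:|u'x|<r\}$, the inequality in D3 is (2). Lemma 2.1 now gives (b).

For $d=1$, condition (2) is D1, which by Lemma 2.1 is therefore equivalent to $Y\overset{sc}{\ge}X$. Also, D1 implies D3, since the indicator of a symmetric interval is a nonincreasing function of $|x|$. With (b), this proves (a).

In (c), write $\phi(y)=Ay+b$. All volumes are multiplied by $|\det A|$, so D4 gives $|\det A|\le1$. If $A$ is invertible, apply (3). Otherwise $X$ is carried by a hyperplane, off which its depth vanishes, so $\Delta(D^\alpha(X))=0$ for all $\alpha>0$. □

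**Remarks 3.1** (1) Slabs and affine invariance already appear in the proofs of ZS, and the saving here is smaller than in Section 4. We avoid their four-way characterization of D1, their quantile computations, and their decomposition of depth regions into simplices. Atoms in (a) and singular maps in (c), which they do not work out, are covered.

(2) ZS connect D2 with their ordering by quoting BL (1979). One can see directly that D2 implies $Y\overset{sc}{\ge}X$. For $\alpha\le1/2$,

$$D^\alpha(X)=\{x:F_X(x)\ge\alpha,\ F_X(x-)\le1-\alpha\}=\Big[F_X^{-1}(\alpha),\ \lim_{q\downarrow1-\alpha}F_X^{-1}(q)\Big],$$

so it suffices to take $p=\alpha$ and $q\downarrow1-\alpha$ in D2. For $\alpha>1/2$ the region has at most one point, since two points would give disjoint half-lines, each of probability above $1/2$. □

## 4 Preservation of "more scattered" under convolution

As usual, a symmetric distribution on $\mathbf R$ is *unimodal* if it has the form $p\,\delta_0+f(t)\,dt$, with $0\le p\le1$ and $f\ge0$ a nonincreasing function of $|t|$. In every sum below, the two summands are independent. Only the distributions of the sums matter, so no other independence is required.

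**Lemma 4.1** *Let $U$, $V$, and $Z$ be symmetric in $\mathbf R^d$, with $u'Z$ unimodal for every unit vector $u$. If $V\succeq U$, then $V+Z\succeq U+Z$.*

PROOF. Both sums are symmetric. Fix $u$, let $u'Z$ have distribution $p\,\delta_0+f(t)\,dt$, and put

$$g(s)=P(u'V\ge s)-P(u'U\ge s).$$

By hypothesis, $g\ge0$ on $(0,\infty)$. By symmetry, $g(-s)=-g(s)$ except at the countably many atoms of $u'U$ and $u'V$. For $r>0$, condition on $Z$ and then pair $s$ with $-s$:

$$\begin{aligned}
P(u'(V+Z)\ge r)-P(u'(U+Z)\ge r)&=p\,g(r)+\int_{-\infty}^\infty g(s)f(r-s)\,ds\\
&=p\,g(r)+\int_0^\infty g(s)\,[f(r-s)-f(r+s)]\,ds.
\end{aligned}$$

This is nonnegative because $|r-s|\le r+s$. □

A *unimodal density* of a spherical distribution is one of the form $\psi(\|x\|)$ with $\psi$ nonincreasing (see Remarks 4.1(1)). The next statement is Theorem 4.7 of ZS, and for $d=1$ it is their Theorem 4.5.

**Theorem 4.1** *Let $X_1,X_2,Y_1,Y_2$ be spherical in $\mathbf R^d$, $d\ge1$, with $X_1$ independent of $X_2$ and $Y_1$ independent of $Y_2$. Assume that*

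*$1^\circ$ $Y_i\overset{sc}{\ge}X_i$ for $i=1,2$;*

*$2^\circ$ $X_1$ and $Y_2$ have unimodal densities.*

*Then $Y_1+Y_2\overset{sc}{\ge}X_1+X_2$.*

PROOF. We may take all four vectors independent. If $Z$ has the unimodal density $\psi(\|x\|)$, then each projection $u'Z$ has density

$$f(t)=\int_{\mathbf R^{d-1}}\psi\Big(\sqrt{t^2+\|w\|^2}\Big)\,dw$$

(read $\psi(|t|)$ if $d=1$), which is nonincreasing in $|t|$. So Lemma 4.1 applies with $Z=Y_2$ and with $Z=X_1$. By $1^\circ$ and Lemma 2.1 we have $Y_i\succeq X_i$, and hence

$$Y_1+Y_2\ \succeq\ X_1+Y_2\ \succeq\ X_1+X_2. \tag{4}$$

Lemma 2.1 gives the conclusion. □

**Remarks 4.1** (1) Anderson (1955) calls a density $h$ unimodal if the sets $K_c=\{h\ge c\}$, $c>0$, are convex. For spherical distributions this gives the same class. Indeed, $K_c$ then agrees with each of its orthogonal images up to a null set. Convex sets that agree up to a null set have the same interior, so the interior of $K_c$ is empty or a ball about the origin. Since convex sets have null boundaries, $h=\int_0^\infty 1_{K_c}\,dc$ agrees almost everywhere with a nonincreasing function of $\|x\|$. The converse is clear.

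(2) The proof also bypasses a step of ZS that fails as displayed. With $F_1$ and $G_1$ the distribution functions of $X_1$ and $Y_1$, they use

$$\frac{\partial^{d-1}G_1(t)}{\partial t_2\cdots\partial t_d}\le\frac{\partial^{d-1}F_1(t)}{\partial t_2\cdots\partial t_d},\qquad t_1,\dots,t_d\ge0.$$

For $X_1\sim N_2(0,I)$, $Y_1\sim N_2(0,4I)$, and $t_1=0$, this reads $e^{-t_2^2/8}\le2e^{-t_2^2/2}$, which is false for large $t_2$. □

Assumption $2^\circ$ served only to make the projections unimodal. In dimension three or more this is automatic.

**Corollary 4.1** *For $d\ge3$, Theorem 4.1 holds without assumption $2^\circ$.*

PROOF. Let $Z$ be spherical. Its first three coordinates form a spherical vector in $\mathbf R^3$. That vector is distributed as $R\Theta$, with $R\ge0$ independent of a uniform point $\Theta$ on the unit sphere. By Archimedes' theorem, a coordinate of $\Theta$ is uniform on $[-1,1]$. Thus the first coordinate of $Z$, and so every $u'Z$, has distribution $p\,\delta_0+f(t)\,dt$ with

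$$p=P(R=0),\qquad f(t)=E\big[(2R)^{-1};\,R>|t|\big].$$

This distribution is unimodal, so (4) holds as before. □

This use of Archimedes' theorem is standard for sums of spherical vectors; see, for example, König and Kwapień (2001). The restriction on the dimension is needed.

**Example 4.1** Let $d\in\{1,2\}$, and let $\Theta_1,\Theta_2$ be independent and uniform on the unit sphere of $\mathbf R^d$, with first coordinates $\xi_1,\xi_2$. Take $X_1=Y_1=\Theta_1$, $X_2=0$, and $Y_2=\Theta_2/2$, so that $1^\circ$ holds. For $d=1$,

$$P(\xi_1+\xi_2/2\ge1)=\tfrac14<\tfrac12=P(\xi_1\ge1).$$

For $d=2$, the tail $T(r)=P(\xi_1\ge r)=\pi^{-1}\arccos r$ is strictly concave on $[0,1]$, and Jensen's inequality gives

$$P(\xi_1+\xi_2/2\ge\tfrac12)=E\,T\big(\tfrac{1-\xi_2}{2}\big)<T(\tfrac12).$$

In both cases Lemma 2.1 shows that $Y_1+Y_2\overset{sc}{\ge}X_1+X_2$ fails. □

**Remarks 4.2** ZS close by asking for a multivariate convolution theorem under weaker distributional assumptions. The chain (4) gives a partial answer. If the four vectors are merely symmetric, $Y_i\succeq X_i$ for $i=1,2$, and all projections of $X_1$ and $Y_2$ are unimodal, then $Y_1+Y_2\overset{sc}{\ge}X_1+X_2$.

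Here the hypothesis $\succeq$ cannot be weakened to $\overset{sc}{\ge}$, even for normal distributions. By (3), nonsingular normal distributions are ordered under $\overset{sc}{\ge}$ exactly by the determinants of their covariance matrices. (So for $d>1$ the matrix inequality in Theorem 4.4 of ZS is sufficient but not necessary.) Give $X_1$ and $X_2$ the covariances $\mathrm{diag}(4,1)$ and $\mathrm{diag}(1,4)$, and give each $Y_i$ the covariance $2I$. All four determinants equal $4$, but the determinant is $25$ for $X_1+X_2$ and only $16$ for $Y_1+Y_2$. □
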